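\documentclass[a4paper,12pt]{amsart}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{corollary*}{Corollary}
\newcommand{\PP}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\tr}{^\mathsf{T}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}
\DeclareMathOperator{\intr}{int}

\title[Halfspace depth and polynomial tails]{Halfspace depth rarely characterizes distributions with polynomial tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that a multivariate distribution with a polynomial lower bound on its density shares its halfspace depth with infinitely many other distributions, unless it is halfspace symmetric and has all floating bodies. Under a Cauchy lower bound we determine exactly which distributions are characterized by their depth. Both tail assumptions are optimal. We also find the largest possible discrepancy on halfspaces between two distributions with the same depth.
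\end{abstract}

\maketitle

Let $X$ be a random vector in $\R^d$, $d\geq2$, with distribution $P$. For $u$ in the unit sphere $\Sp$ and $t\in\R$ put $H(u,t)=\{y\in\R^d\colon u\tr y\geq t\}$. The halfspace depth of \citet{Tukey1975} and its central regions are
\[
D(x;P)=\inf_{u\in\Sp}P\bigl(H(u,u\tr x)\bigr),\qquad D_\alpha=\{x\in\R^d\colon D(x;P)\geq\alpha\}.
\]
For $\alpha>0$ the regions are compact and convex, and serve as multivariate quantiles \citep{Donoho_Gasko1992,Zuo_Serfling2000}. We say that $P$ is \emph{characterized} if no other probability distribution has the same depth as $P$ at every point of $\R^d$.

It was long conjectured that all distributions are characterized. Positive results were obtained for finitely supported distributions \citep{Struyf_Rousseeuw1999,Koshevoy2002,Laketa_Nagy2021} and for distributions with smooth central regions \citep{Kong_Zuo2010}. \citet{Nagy2021} disproved the conjecture by means of special symmetric distributions without expectation, and asked which distributions are characterized. A pair of mutually singular finite measures with equal depths was given by \citet{Nagy2020}. \citet{Laketa_Nagy2022b} studied what the depth reveals about the support and the atoms of a measure, and restated the question as open.

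Here we show that under a polynomial lower bound on the density, of any order, the failure of characterization is the rule. For Cauchy lower bounds we answer Nagy's question completely. We consider distributions such that, for some $c>0$ and $\kappa>d$,
\begin{equation}\label{tail}
P(B)\geq c\int_B(1+|x|)^{-\kappa}\dd x\quad\text{for all Borel sets }B\subseteq\R^d.
\end{equation}
Atoms and singular parts are allowed. The exponent $\kappa=d+1$ is that of the multivariate Cauchy density. Denote the directional quantiles of $P$ by
\[
q_\alpha(u)=\max\{t\in\R\colon \PP(u\tr X\geq t)\geq\alpha\}\quad\text{for }u\in\R^d,\ \alpha\in(0,1).
\]
Call a hyperplane \emph{tangent} if it supports some $D_\alpha$, $\alpha\in(0,1)$, at a point where $D_\alpha$ has only one outer unit normal. Two conditions will be used.
\begin{itemize}
\item[(F)] The function $q_\alpha$ is convex for every $\alpha\in(0,1/2]$.
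\item[(T)] The tangent hyperplanes are dense in the space of all hyperplanes.
\end{itemize}
Condition (F) is the quantile form of the existence of all floating bodies of $P$ \citep{Nagy_etal2019}. It is very restrictive. In particular, it forces $P$ to be halfspace symmetric, that is, to have a point of depth at least $1/2$.

\begin{theorem}\label{main}
Let $d\geq2$, and let $P$ satisfy \eqref{tail}.
\begin{itemize}
\item[(i)] If {\rm(F)} fails, in particular if $P$ is not halfspace symmetric, then $P$ is not characterized.
\item[(ii)] If $\kappa=d+1$, then $P$ is characterized if and only if {\rm(T)} holds.
\item[(iii)] If $(u,t)\mapsto P(H(u,t))$ is real analytic on $\Sp\times\R$, then $P$ is characterized if and only if {\rm(F)} holds.
\end{itemize}
In each of the negative cases, the depth of $P$ is shared by an infinite-dimensional convex set of distributions of the form $P+g\dd x$ with $g\in C^\infty(\R^d)$.
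\end{theorem}

\begin{proof}
We look for an open set of halfspaces whose probabilities can be changed without affecting the depth, and realize the change by inverting the Radon transform. The first three steps collect the tools, and do not use \eqref{tail}.

\step{Step 1: Quantiles.}
Let $P$ have full support. Then $q_\alpha(u)$ is the only $t$ with $\PP(u\tr X>t)\leq\alpha\leq\PP(u\tr X\geq t)$. Unique quantiles are continuous under weak convergence, so $q_\alpha$ is continuous. It is positively homogeneous, it is non-increasing in $\alpha$, and $q_\alpha(-u)=-q_{1-\alpha}(u)$. By the definition of the depth,
\[
D_\alpha=\{x\colon u\tr x\leq q_\alpha(u)\text{ for all }u\}.
\]
Hence, if $q_\alpha$ is convex, then $D_\alpha$ is non-empty and $q_\alpha$ is its support function. Under (F) the odd convex function $q_{1/2}$ is linear. Thus $D_{1/2}$ is a single point, and $P$ is halfspace symmetric.

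Suppose that $q_\alpha$ is convex and $D_\alpha$ has interior points. If $q_\alpha$ is of class $C^2$ near $u\in\Sp$, then
\begin{equation}\label{rank}
\operatorname{rank}\nabla^2q_\alpha(u)=d-1\quad\Longrightarrow\quad\partial H(u,q_\alpha(u))\text{ is tangent to }D_\alpha.
\end{equation}
Indeed, a second outer unit normal $w$ at a point of contact would be linearly independent of $u$, and $q_\alpha$ would be linear on the cone spanned by $u$ and $w$. Both vectors would then lie in the kernel of the positive semi-definite matrix $\nabla^2q_\alpha(u)$.

\step{Step 2: Tangent hyperplanes.}
Let $Q$ have the same depth as $P$. If $u$ is the only outer unit normal of $D_\alpha$ at $x$, and $H=H(u,u\tr x)$, then
\begin{equation}\label{tangent}
Q(\intr H)\leq\alpha\leq Q(H).
\end{equation}
This is the idea behind the result of \citet{Kong_Zuo2010}; see also \citet[Theorem~5]{Laketa_Nagy2022a}. The second inequality holds because $x\in D_\alpha$. For the first, note that $x+u/k\notin D_\alpha$, so this point lies on the boundary of a closed halfspace $H_k$ with $Q(H_k)<\alpha$. As $H_k$ misses $D_\alpha$, every limit point of the inner unit normals of $H_k$ is an outer normal of $D_\alpha$ at $x$, and so equals $u$. Each point of $\intr H$ therefore lies in $H_k$ for all large $k$, and Fatou's lemma gives \eqref{tangent}.

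It follows that (T) implies $Q=P$. Indeed, a halfspace $H$ with $P(\partial H)=Q(\partial H)=0$ is a limit of halfspaces with tangent boundaries. Applying \eqref{tangent} to both $P$ and $Q$ and passing to the limit, we get $P(H)=Q(H)$. The Cram\'er--Wold theorem then gives $P=Q$.

\step{Step 3: Prescribing integrals over halfspaces.}
Let $n\geq0$ be an integer, and let $\varphi\in C^\infty_c(\Sp\times\R)$ satisfy $\varphi(-u,-t)=-\varphi(u,t)$ and
\begin{equation}\label{moments}
\int_\R t^j\varphi(u,t)\dd t=0\quad\text{for }u\in\Sp,\ 0\leq j<n.
\end{equation}
Then there is a real $g\in C^\infty(\R^d)$, depending linearly on $\varphi$, such that
\begin{equation}\label{radon}
\int_{\R^d}g=0,\qquad\int_{H(u,t)}g=\varphi(u,t),\qquad|g(x)|\leq C(1+|x|)^{-d-1-n}.
\end{equation}
One constant $C$ serves for any \emph{bounded family} of functions $\varphi$, by which we mean a family with a common compact support and uniformly bounded derivatives of each order.

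This is a form of the range theorems of \citet{Solmon1987} and \citet{Madych_Solmon1988}. We include the argument because the uniformity will be needed. By the parity of $\varphi$, the formula
\[
G(ru)=ir\int_\R e^{irt}\varphi(u,t)\dd t,\qquad r\in\R,\ u\in\Sp,
\]
defines a continuous function on $\R^d$, with $G(0)=0$ and $G(-\xi)=\overline{G(\xi)}$. By \eqref{moments}, $G(ru)=r^{n+1}a(u,r)$, where $a$ is smooth and decreases rapidly in $r$ together with all its derivatives. Hence
\[
|\partial^\gamma G(\xi)|\leq C_{\gamma,k}|\xi|^{n+1-|\gamma|}(1+|\xi|)^{-k}\quad\text{for all }\gamma,\ k\text{ and }\xi\neq0.
\]
The inverse Fourier transform $g$ of $G$ is thus real, smooth and bounded. Use a smooth dyadic partition of unity to split $G$ into pieces supported in $\{2^{j-1}\leq|\xi|\leq2^{j+1}\}$, $j\in\mathbb Z$. Integration by parts in each piece gives
\[
|g(x)|\leq C'\sum_{j\in\mathbb Z}2^{j(d+n+1)}(1+2^j|x|)^{-d-n-2}\leq C''|x|^{-d-n-1}.
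\]
All constants are uniform over bounded families. In particular, $g$ is integrable with Fourier transform $G$. The image of $g\dd x$ under $x\mapsto u\tr x$ has Fourier transform $r\mapsto G(ru)$, so its density is $-\partial_t\varphi(u,t)$. This proves \eqref{radon}.

\step{Step 4: The perturbation.}
From now on $P$ satisfies \eqref{tail}. After a translation, which changes only $c$, the maximal depth $\alpha^*$ is attained at the origin. Fix $n\geq0$ with $d+1+n\geq\kappa$, and let $N\subset\Sp\times(0,\infty)$ be a compact set with interior points. For $(u,t)\in N$, condition \eqref{tail} gives
\begin{equation}\label{inner}
P(H(-u,-t))=\PP(u\tr X\leq0)+\PP(0<u\tr X\leq t)\geq\alpha^*+\eta,
\end{equation}
with $\eta>0$ independent of $(u,t)$.

The smooth functions $\varphi$ that are supported in $N$ and satisfy \eqref{moments} form an infinite-dimensional space. Extend such a function to $t\leq0$ by $\varphi(-u,-t)=-\varphi(u,t)$, and take $g$ from Step~3. Call $\varphi$ \emph{small} if $|\varphi|\leq\eta$ and $|g(x)|\leq c(1+|x|)^{-\kappa}$ everywhere. The small functions form a convex set that contains a positive multiple of each $\varphi$. For small $\varphi$, the measure $Q=P+g\dd x$ is a probability distribution, and
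\[
Q(H(u,t))=P(H(u,t))+\varphi(u,t)\quad\text{for all }(u,t).
\]
Different functions $\varphi$ give different $Q$. It remains to choose $N$ and $\varphi$ so that the depth is preserved.

\step{Step 5: Proof of} (i).
Let $q_\alpha$ be non-convex, with $\alpha\leq1/2$. Let $h\geq0$ be the support function of $D_\alpha\cup\{0\}$. We claim that $h(u_0)<q_\alpha(u_0)$ for some $u_0\in\Sp$. If $D_\alpha\neq\emptyset$, then $0\in D_\alpha$ and $h\leq q_\alpha$, and $h\neq q_\alpha$ because $h$ is convex. If $D_\alpha=\emptyset$, then $h=0$. Since $q_\alpha(u)+q_\alpha(-u)\geq0$, the inequality $q_\alpha\leq0$ would force $q_\alpha=0$, which is convex. The claim follows.

Choose $0<t_1<t_2<t_3$ and a closed spherical cap $U$ around $u_0$ on which $h<t_1$ and $q_\alpha>t_3$. Set $N=U\times[t_1,t_2]$. For $(u,t)\in N$ the halfspace $H(u,t)$ misses $D_\alpha$. Moreover, after decreasing $\eta$ if necessary,
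\[
P(H(u,t))\geq\PP(u\tr X\geq t_3)+\PP(t_2\leq u\tr X<t_3)\geq\alpha+\eta.
\]
Take a small $\varphi$ and any $x\in\R^d$. By this bound and \eqref{inner}, each closed halfspace $H\ni x$ with $Q(H)\neq P(H)$ satisfies $P(H)\geq D(x;P)+\eta$, and hence $Q(H)\geq D(x;P)$. The infimum defining $D(x;P)$ is thus approached along halfspaces whose probability is unchanged, and no changed probability falls below it. Therefore $D(x;Q)=D(x;P)$.

\step{Step 6: Proof of} (ii).
By Steps~2 and~5, it is enough to treat the case where (F) holds and (T) fails. Then $D_{1/2}=\{0\}$ and $q_{1/2}=0$.

We first show that for $\alpha<1/2$ either $D_\alpha=\{0\}$, or $D_\alpha$ has interior points. Otherwise $D_\alpha$ is orthogonal to some $v\neq0$, and $t=q_\alpha(u)>0$ for some $u$. For $\beta\in[\alpha,1/2]$ we have $D_\beta\subseteq D_\alpha$, so $q_\beta(u+sv)=q_\beta(u)$ for all $s\in\R$. The probability
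\[
p(s)=\PP\bigl(0<(u+sv)\tr X<t\bigr)
\]
is the Lebesgue measure of the set $\{\beta\colon0<q_\beta(u+sv)<t\}\subseteq(\alpha,1/2)$. Hence it does not depend on $s$. But as $s\to\infty$ it tends to $\PP(0<u\tr X<t,\ v\tr X=0)$, which is less than $p(0)$ because $P$ has full support. This is a contradiction.

Since (T) fails, we can choose $N$ so that no hyperplane $\partial H(u,t)$ with $(u,t)\in N$ is tangent. As $\kappa=d+1$, we may take $n=0$. Condition \eqref{moments} is then void, and we take any small $\varphi$ that is non-negative on $N$. Only the halfspaces in \eqref{inner} can lose mass, and they retain at least $\alpha^*$. Thus $D(\cdot;Q)\geq D(\cdot;P)$. Equality holds at the origin because $\varphi(u,0)=0$.

Let $x\neq0$ and $D(x;P)<\alpha<1/2$. We find a halfspace $H$ such that $x\in\intr H$, $P(\intr H)\leq\alpha$, and $\partial H$ is tangent or contains the origin. If $D_\alpha=\{0\}$, then $q_\alpha=0$ and $H=H(x/|x|,0)$ will do. Otherwise, the segments joining $x$ to interior points of $D_\alpha$ meet $\partial D_\alpha$ in a non-empty relatively open set. The points with a unique outer unit normal are dense in the boundary of a convex body \citep[Section~2.2]{Schneider2014}, so this set contains one. The tangent hyperplane at that point bounds a halfspace $H$ as required, by \eqref{tangent} applied to $P$. In both cases $\int_Hg=0$, and so
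\[
D(x;Q)\leq Q(\intr H)=P(\intr H)\leq\alpha.
\]
Letting $\alpha$ decrease to $D(x;P)$ gives $D(x;Q)=D(x;P)$.

\step{Step 7: Proof of} (iii).
By Steps~2 and~5, it is enough to derive (T) from (F). By \eqref{tail}, $\partial_tP(H(u,t))<0$. The implicit function theorem shows that $q_\alpha$ is analytic on $\R^d\setminus\{0\}$, and on this set $q_\alpha>q_{1/2}=0$ for $\alpha<1/2$. Fix such an $\alpha$, and let the minimum $\rho>0$ of $q_\alpha$ over $\Sp$ be attained at $u_0$. The non-negative function $q_\alpha(u)-\rho|u|$ vanishes at $u_0$. Hence $\nabla^2q_\alpha(u_0)-\rho(I-u_0u_0\tr)$ is positive semi-definite, and $\nabla^2q_\alpha(u_0)$ has rank $d-1$, the largest that homogeneity allows. As $\Sp$ is connected, analyticity shows that the rank is $d-1$ on a dense subset of $\Sp$. By \eqref{rank}, every supporting hyperplane of $D_\alpha$ is a limit of tangent ones. Each hyperplane missing the origin supports some $D_\alpha$ with $\alpha<1/2$, so (T) holds.
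\end{proof}

The next statement makes the word ``rarely'' precise. It also shows that counterexamples lie arbitrarily close in total variation to any distribution.

\begin{corollary*}
Let $P_0$ be any distribution in $\R^d$, $d\geq2$, and let $\varepsilon\in(0,1)$ and $\nu>0$. There is a finite mixture $R$ of Student distributions with $\nu$ degrees of freedom such that $(1-\varepsilon)P_0+\varepsilon R$ violates {\rm(F)} and is not characterized. Within the class of distributions that satisfy \eqref{tail} for some $c$ and $\kappa$, those that are not characterized contain a set that is weakly open and dense in total variation.
\end{corollary*}

\begin{proof}
Among distributions with full support, a strict inequality $q_\alpha(u+v)>q_\alpha(u)+q_\alpha(v)$ persists in a weak neighbourhood. The failure of (F) is therefore an open property, and only the first assertion needs proof.

Let $R_0$ be the equally weighted mixture of a Student distribution and the four point masses at $\pm e_1\pm e_2$, where $e_i$ are the coordinate vectors. Suppose that $P=(1-\varepsilon)P_0+\varepsilon R_0$ satisfies (F). Choose $u\in\{e_1,-e_1\}$ with $q_{1/2}(u)\leq0$, and put $H=H(u,1)$ and $\alpha=P(H)\leq1/2$. Then $q_\alpha(u)=1$, so there is a point $x\in D_\alpha\cap\partial H$. Let $y\neq x$ be an atom in $\partial H$. For $s>0$, the halfspace with inner normal $u-s(y-x)$ and with $x$ on its boundary excludes $y$. As $s\to0$, it eventually excludes each point outside $H$. Hence $D(x;P)\leq\alpha-P(\{y\})$, a contradiction. By openness, (F) still fails when the four point masses are replaced by sufficiently concentrated Student distributions. Now apply Theorem~\ref{main}(i).
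\end{proof}

Neither of the tail assumptions in parts (i) and (ii) of Theorem~\ref{main} can be weakened. The first example below shows that in (i) no bounded function decreasing faster than all powers can replace $(1+|x|)^{-\kappa}$. It resembles the uniform distribution on a disc with an added atom, studied by \citet{Laketa_Nagy2022b}. The second example shows that the exponent in (ii) is exact.

\begin{theorem}\label{sharp}
Let $d\geq2$.
\begin{itemize}
\item[(i)] Let $P_0$ be spherically symmetric about the origin, with a positive density and all moments finite, and let $a\in\Sp$. Then $P=(P_0+\delta_a)/2$ violates {\rm(F)} and is characterized.
\item[(ii)] For every $\kappa>d+1$ there is a distribution with a smooth density that satisfies \eqref{tail}, violates {\rm(T)}, and is characterized.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $S(r)=P_0(H(a,r))$. For $r\in\R$ and $\alpha=S(r)/2$ we have $q_\alpha(u)=\max\{r|u|,u\tr a\}$. For $r=-1/2$ this equals $-|u|/2$ near $u=-a$, so (F) fails.

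Let $Q$ have the same depth as $P$. If $u\in\Sp$ and $r>\max\{0,u\tr a\}$, then $D_{S(r)/2}$ contains the centred ball of radius $r$ and is supported by $\partial H(u,r)$. That hyperplane is therefore tangent. By \eqref{tangent} and the continuity of $S$,
\[
Q(H(u,r))=S(r)/2=P(H(u,r)).
\]
Thus, for each $u\in\R^d$, the image $\mu_u$ of $\mu=Q-P$ under $x\mapsto u\tr x$ is concentrated on the closed interval between $0$ and $u\tr a$. In particular, all moments of $Q$ are finite.

We show that $\mu$ is concentrated on the segment $[0,a]$, in the spirit of the support theorem of \citet{Helgason1965}. The homogeneous polynomial $p_n(u)=\int(u\tr x)^n\dd\mu(x)$ satisfies $|p_n(u)|\leq2|u\tr a|^n$. It is bounded, hence constant, on the hyperplane $u\tr a=1$. Thus $p_n(u)=p_n(a)(u\tr a)^n$. Let $\sigma$ be the image of $\mu_a$ under $s\mapsto sa$. For every $u$, the compactly supported measures $\mu_u$ and $\sigma_u$ have the same moments, and so coincide. Hence $\mu=\sigma$.

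We conclude that $Q=P_0/2+\lambda$, where $\lambda$ is a measure on $[0,a]$ of total mass $1/2$. It is non-negative because $P_0([0,a])=0$. Finally,
\[
S(1)/2+1/2=D(a;P)=D(a;Q)\leq Q(H(a,1))=S(1)/2+\lambda(\{a\}).
\]
Thus $\lambda=\delta_a/2$ and $Q=P$.

\smallskip
(ii) We may assume that $\kappa\leq d+2$. Let $f_0$ be the probability density proportional to $(1+|x|^2)^{-\kappa/2}$, let $Z$ have its one-dimensional marginal distribution, and put $S(r)=\PP(Z\geq r)$. Note that $\E|Z|<\infty$. We perturb $f_0$ so that some of its central regions acquire a single corner. Write $x=(x_1,x')\in\R\times\R^{d-1}$, and $\br v=(1+|v|^2)^{1/2}$ for $v\in\R^{d-1}$.

\step{The quantiles.}
Fix a smooth, convex, non-decreasing function $\theta$ that is constant on $(-\infty,1/2]$ and satisfies $\theta(s)=s$ for $s\geq2$. For $\varepsilon\in(0,1]$ set
\[
s_\varepsilon(y)=\frac{\br{\varepsilon y}-1}{\varepsilon^2}=\frac{|y|^2}{1+\br{\varepsilon y}},\qquad k_\varepsilon=\theta\circ s_\varepsilon-s_\varepsilon,\qquad h(v)=\varepsilon^2k_\varepsilon(v/\varepsilon).
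\]
The functions $k_\varepsilon$ vanish for $|y|\geq3$ and form a bounded family. The function
\[
\br v+h(v)=1+\varepsilon^2\theta\bigl((\br v-1)/\varepsilon^2\bigr)
\]
is convex, and constant near $0$. The second derivatives of $h$ are bounded uniformly in $\varepsilon$, and $\br v$ is strongly convex on $\{|v|\leq3\}$. Hence there is $\lambda_0>0$, independent of $\varepsilon$, such that $\br v+\lambda h(v)$ is convex for all $\lambda\in[-\lambda_0,1]$.

Fix $b_1,b_2\in C_c^\infty(\R)$ with values in $[0,1]$ and disjoint supports, such that $b_1=1$ near $0$ and $\int b_1<\lambda_0\int b_2$. Put $b=b_1-\lambda_\varepsilon b_2$, where $\lambda_\varepsilon$ is determined by
\begin{equation}\label{mean}
\E\bigl[Z\,b((Z-1)/\varepsilon)\bigr]=0.
\end{equation}
As $\varepsilon\to0$ we have $\lambda_\varepsilon\to\int b_1/\int b_2$, so $-\lambda_0\leq b\leq1$ for small $\varepsilon$. Define
\[
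\Lambda(v,r)=r\bigl(\br v+b((r-1)/\varepsilon)\,h(v)\bigr).
\]
For small $\varepsilon$, this function is convex in $v$ when $r\geq0$, equals $r\br v$ when $r\leq0$, and satisfies $\partial_r\Lambda=\br v+O(\varepsilon)>0$.

\step{The density.}
Put $\Phi(v,t)=\PP(\Lambda(v,Z)\geq t)-\PP(\br vZ\geq t)$. By \eqref{mean}, $\int\Phi(v,t)\dd t=0$. We claim that for small $\varepsilon$ the functions $\psi_\varepsilon(y,\tau)=\varepsilon^{-2}\Phi(\varepsilon y,1+\varepsilon\tau)$ form a bounded family. The substitution $r=1+\varepsilon\rho$, $1+\varepsilon\tau=\Lambda(\varepsilon y,r)$ gives
\[
\tau=\rho+\varepsilon r\bigl(s_\varepsilon(y)+b(\rho)k_\varepsilon(y)\bigr),\qquad
\psi_\varepsilon(y,\tau)=-A\int_0^1S'(r+z\varepsilon^2A)\dd z,
\]
where $A=r\,b(\rho)k_\varepsilon(y)/\br{\varepsilon y}$. The last expression defines a bounded family in the variables $(y,\rho)$. As $\varepsilon\to0$, the map $(y,\rho)\mapsto(y,\tau)$ tends to the identity, with all derivatives, uniformly on compact sets. This proves the claim.

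Define $\varphi(u,t)=\psi_\varepsilon(u'/u_1,t/u_1)$ for $u_1>0$. Extend $\varphi$ by zero to $u_1=0$, and by $\varphi(-u,-t)=-\varphi(u,t)$ to $u_1<0$. Let $g_\varepsilon$ be the function given by Step~3 with $n=1$, and set $g(x)=\varepsilon g_\varepsilon((x_1-1)/\varepsilon,x')$. A change of variables in \eqref{radon} gives $\int g=0$ and
\[
\int_{\{x_1+v\tr x'\geq t\}}g=\Phi(v,t),\qquad|g(x)|\leq C\varepsilon(1+|x-e_1|)^{-d-2},
\]
with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so small that $|g|\leq f_0/2$, and let $P$ have density $f_0+g$. Then \eqref{tail} holds, and $X_1+v\tr X'$ is distributed as $\Lambda(v,Z)$.

\step{The central regions.}
Let $r\geq0$ and $\alpha=S(r)$. On $\{u_1>0\}$ we have $q_\alpha(u)=u_1\Lambda(u'/u_1,r)$, which is convex there. Outside the closed cone $\Gamma=\{u\colon|u'|\leq3\varepsilon u_1\}$ we have $q_\alpha(u)=r|u|$. Thus $q_\alpha$ is locally convex on $\R^d\setminus\{0\}$, and by continuity convex on $\R^d$. So (F) holds.

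For $(v,r)$ near $(0,1)$ we have $\Lambda(v,r)=\ell r$ with a constant $\ell>0$. The hyperplane $\{x_1+v\tr x'=\ell r\}$ then supports $D_{S(r)}$ and no other central region. Its only point of contact is $\nabla q_{S(r)}(1,v)=\ell re_1$, where all vectors near $e_1$ are outer normals. These hyperplanes form an open set, so (T) fails.

\step{Uniqueness.}
Let $Q$ have the same depth as $P$, and put $\Delta(u,t)=Q(H(u,t))-P(H(u,t))$ for $t>0$. By (F), the halfspace $H(u,t)$ contains a point of depth $P(H(u,t))$, so $\Delta\geq0$. By \eqref{rank}, \eqref{tangent} and the continuity of $S$, we have $\Delta(u,\cdot)=0$ for $u\notin\Gamma$. The projections of $P$ and $Q$ thus agree in all directions outside $\Gamma\cup(-\Gamma)$. These directions span $\R^d$, so $Q$ has a finite mean, equal to that of $P$. For a unit vector $u\in\Gamma$ we have $-u\notin\Gamma$, and equality of the means reads $\int_0^\infty\Delta(u,t)\dd t=0$. Hence $\Delta(u,\cdot)=0$ almost everywhere. All projections of $P$ and $Q$ agree, so $Q=P$.
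\end{proof}

The distributions constructed in Theorem~\ref{main} may be close to $P$. The last result determines how far apart two distributions with the same depth can be on halfspaces. It requires no assumptions on the distributions.

\begin{theorem}\label{distance}
If two distributions $P$ and $Q$ in $\R^d$, $d\geq2$, have the same depth, then for every halfspace $H$
\[
P(H)\leq d\,Q(H)\quad\text{and}\quad|P(H)-Q(H)|\leq\frac{d-1}{d+1}.
\]
For each $d$ there are mutually singular $P$ and $Q$ with the same depth, and a halfspace $H$, for which both bounds are attained.
\end{theorem}

\begin{proof}
We adapt the usual proof of the theorem of \citet{Rado1946}, according to which some point $m$ has depth at least $1/(d+1)$. Let $H$ be open or closed, and write $p=P(H)$ and $q=Q(H)$.

Suppose first that $q<\alpha<1/(d+1)$. Each point of $H$ has depth less than $\alpha$, and so lies in an open halfspace of $P$-mass less than $\alpha$. No such halfspace contains $m$. A compact convex set $K\subset H$ is covered by finitely many of them, so $K$ and their complements have no common point. By Helly's theorem, some $d+1$ or fewer of these convex sets have no common point. One of them is $K$, as all the others contain $m$. Thus $P(K)\leq d\alpha$. Letting $K$ exhaust $H$ and $\alpha$ decrease to $q$, we get $p\leq dq$.

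Suppose next that $q\geq1/(d+1)$ and $p>dq$. Then $1-p<1/(d+1)$. The first case, applied to the complement of $H$ with $P$ and $Q$ interchanged, gives $1-q\leq d(1-p)<d-d^2q$. This means that $q<1/(d+1)$, a contradiction. Hence $p\leq dq$ always holds, and likewise $1-q\leq d(1-p)$. Adding these inequalities yields $(d+1)(p-q)\leq d-1$, and the second bound follows by symmetry.

For the extremal pair we put heavy-tailed mass on rays; a measure on the coordinate axes was used earlier by \citet{Nagy2020}. Let $v_0,\dots,v_d$ be the vertices of a simplex with $\sum_iv_i=0$. Let $X=Rv_J$, where $J$ is uniform on $\{0,\dots,d\}$, and $R$ is independent of $J$ with $\PP(R\geq r)=1/(1+r)$ for $r\geq0$. Let $P$ and $Q$ be the distributions of $X$ and $-X$. They are mutually singular.

Each $x$ can be written as $\sum_ia_iv_i$, with coefficients that are unique up to a common additive constant. Put $M(x)=\max_ia_i-\min_ia_i$. We claim that
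\begin{equation}\label{rays}
D(x;P)=\frac1{(d+1)(1+M(x))}.
\end{equation}
For $w\neq0$ write $w_i=w\tr v_i$. Every non-zero vector $(w_0,\dots,w_d)$ with zero sum arises in this way. If $w\tr x\leq0$, then $\PP(w\tr X\geq w\tr x)\geq1/(d+1)$, because some $w_i$ is positive. At $x=0$, equality holds for $(w_0,\dots,w_d)=(d,-1,\dots,-1)$.

It remains to consider $x\neq0$ and $w\tr x=1$. Taking $\min_ia_i=0$, we have $1=\sum_ia_iw_i\leq M(x)\sum_iw_i^+$. The function $\omega(s)=s/(1+s)$ is increasing and subadditive on $[0,\infty)$, so
\[
(d+1)\,\PP(w\tr X\geq1)=\sum_i\omega(w_i^+)\geq\omega\Bigl(\sum_iw_i^+\Bigr)\geq\frac1{1+M(x)}.
\]
Equality holds when $w_i=1/M(x)$ at one index maximizing $a_i$, $w_i=-1/M(x)$ at one index minimizing $a_i$, and $w_i=0$ otherwise. This proves \eqref{rays}. Since $M$ is even, $D(x;Q)=D(-x;P)=D(x;P)$. Finally, take $H=\{y\colon w\tr y\geq0\}$ with $(w_0,\dots,w_d)=(-d,1,\dots,1)$. Then $P(H)=d/(d+1)$ and $Q(H)=1/(d+1)$.
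\end{proof}

Theorem~\ref{main} covers both distributions in the main example of \citet{Nagy2021}. One of them has independent symmetric $1/2$-stable components and non-convex $q_\alpha$ for $\alpha<1/2$, and falls under (i). The other is a scale mixture of vectors of independent Cauchy variables, with a positive $1/2$-stable scale. It satisfies \eqref{tail} with $\kappa=d+1$ and its central regions are cubes, so it falls under (ii). For this second distribution $q_\alpha$ is a multiple of the $\ell_1$-norm, and (F) holds. The statement of \citet{Nagy_etal2019} that distributions with all floating bodies are characterized therefore needs an additional hypothesis, such as (T) or the assumptions of (iii).

The theorem also applies to standard statistical models. Part (iii) gives the criterion for all finite mixtures of non-degenerate elliptical Student distributions. For example, mix a spherical Student distribution, with any number of degrees of freedom, and its shift by $a\neq0$, using weights $1-p$ and $p\in(0,1)$. A centre of halfspace symmetry would have to be of the form $\lambda a$ with $0<\lambda<1$. The marginal survival function $S$ would then satisfy $(1-p)S(\lambda s)+pS((\lambda-1)s)=1/2$ for $|s|\leq|a|$, and by analyticity for all $s$. Letting $s\to\infty$ gives $p=1/2$. Thus no such mixture with unequal weights is characterized.

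Under \eqref{tail}, the only case left undecided is that in which (F) holds, (T) fails, and no Cauchy lower bound is available. By Theorem~\ref{sharp}, a criterion covering this case, or covering light tails, must take account of the moments of the distribution.

\end{document}
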